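\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[british]{babel}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\rad}{\operatorname{rad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{remarks}[theorem]{Remarks}

\begin{document}
\title{Ambiguity Supports in STFT Phase Retrieval\\ and the Largest Prime Factor of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

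\begin{abstract}
Let $s(d)$ be the least number of nonzero entries in the ambiguity function of a window that does STFT phase retrieval on $\C^d$, and let $P$ be the largest prime factor of $d$. We show that $s(d)/d^2$ tends to zero along a sequence of dimensions if and only if $d/P$ tends to infinity. Thus, in almost all dimensions, almost all entries can vanish. In prime dimensions, on the other hand, more than half of the entries have to be nonzero. The reason is a sharp uncertainty principle: for a prime $p$, a short-time Fourier transform on $\Z_p$ that does not vanish identically on any line has at least $p(p+1)/2$ nonzero values. We deduce that $s(d)\geq dP/4$ in every dimension. This bound is attained up to a constant factor when $d$ is squarefree with a bounded number of prime factors and $P\geq d^{4/5}$.
\end{abstract}

\section{Introduction}

A window $g\in\C^d$ does phase retrieval if every signal $f\in\C^d$ is determined, up to a global phase, by the modulus of its short-time Fourier transform (STFT)
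\begin{equation*}
V_gf(k,l)=\sum_{j=0}^{d-1} f_j\overline{g_{j-k}}e^{-2\pi i jl/d}\qquad (k,l\in\Z_d).
\end{equation*}
This property depends only on the support of the ambiguity function $V_gg$. Full support is sufficient, whereas a single vanishing column $V_gg(k,\cdot)$ destroys uniqueness \cite{BF}. Between these extremes lies the question how many zeros $V_gg$ can have if $g$ does phase retrieval, cf.\ the problem collection \cite{phasebook}.

The closest earlier work is due to Bartusel, who first treated certain zero sets with one or two elements \cite{PRinj}. In \cite{Bar}, he used uncertainty principles to show that zeros are harmless as long as they lie in a specific square with about $d^2/9$ points, or about $d^2/4$ points if $d$ is prime, and he constructed such windows with up to $16$ zeros. Two problems are left open there: to find suitable windows whose number of zeros scales with $d^2$, and to give a sharp lower bound for the size of the ambiguity support. In $L^2(\R^n)$, windows that do phase retrieval although their ambiguity function vanishes on a bounded open set have since been constructed in \cite{DJLT}.

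Both problems concern the quantity
\begin{equation*}
s(d):=\min\left\{\left|\supp(V_gg)\right|\,:\,g\in\C^d\text{ does phase retrieval}\right\}.
\end{equation*}
We will see that its size is an arithmetic matter. If $P$ is the largest prime factor of $d$ and $m:=d/P$, our main result states that
\begin{equation}\label{eq:main}
\frac{1}{4m}\leq\frac{s(d)}{d^2}\leq C\,\frac{\log(2m)}{m^{1/8}}
\end{equation}
holds for all $d\geq2$, with an absolute constant $C$. Hence, the proportion of zeros can approach $1$ exactly when $m\to\infty$. Prime dimensions, in which the sufficient condition of \cite{Bar} is the most generous, turn out to be among the most restrictive. For instance, $O(d^{15/8}\log d)$ nonzero entries are enough when $d$ is a power of two, while more than $d^2/2$ are needed when $d$ is prime.

The lower bound does not come from counting measurements. By the restricted isometry theorem for incoherent operator bases \cite{Liu}, every $f$ is determined by the values of $V_ff$ on a suitable set of $O(d\log^6d)$ points. The obstruction is that such a set has to be covered by the ambiguity support of a single window, so what is needed is an uncertainty principle for the STFT itself. The general inequality $|\supp(V_uv)|\geq d$ for $u,v\neq0$ can be found in \cite{KPR}, and its extremal cases are determined in \cite{Nic}. For a prime $d=p$, there are refinements in \cite{KPR} in terms of the support sizes of $u$, $v$ and their Fourier transforms, but they give no improvement when these supports are full. If $\supp(V_uv)$ meets every line, the theorem on affine blocking sets \cite{BS,Jam}, which is used in a similar way in \cite{BL}, gives the bound $2p-1$. We will replace this by the optimal bound $p(p+1)/2$.

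\subsection{Structure of the paper}

In Section \ref{sec:basic}, we collect some basic facts. In particular, the ambiguity support of a window doing phase retrieval has to meet the support of every nonzero STFT. We call such sets transitive.

Section \ref{sec:prime} contains the uncertainty principle in prime dimensions (Theorem \ref{thm:UP}) and a pair of vectors attaining equality (Example \ref{ex:sharp}). As consequences, two nonzero vectors whose STFT has fewer than $p(p+1)/2$ nonzero values are sparse in the eigenbasis of a common time-frequency shift (Corollary \ref{cor:structure}), and $s(p)\geq p(p+1)/2$ (Corollary \ref{cor:prime}). In Section \ref{sec:lower}, we derive the lower bound in \eqref{eq:main} for arbitrary $d$ (Theorem \ref{thm:lower}).

In Section \ref{sec:upper}, we show how several windows in a dimension $n$ dividing $d$ can be merged into a single window in dimension $d$ (Theorem \ref{thm:merge}). This completes the proof of \eqref{eq:main} (Theorem \ref{thm:main}). In the range $P\geq d^{4/5}$, it also shows that $s(d)$ has the exact order $dP$ for squarefree $d$ with a bounded number of prime factors, and that $s(d)=d^{1+o(1)}P$ for almost all $d$ in this range (Theorem \ref{thm:sharp}).

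\subsection{Notation}

Vectors in $\C^d$ are indexed by $\Z_d=\Z/d\Z$, and $(\delta_j)_{j\in\Z_d}$ is the standard basis. We put $\ex(x):=e^{2\pi ix}$ and write $\T$ for the unit circle. Translations and modulations are given by $(T_kf)_j=f_{j-k}$ and $(M_lf)_j=\ex(jl/d)f_j$. For $z=(k,l)\in\Z_d^2$, we let $W_z:=M_lT_k$, so that $V_gf(z)=\langle f,W_zg\rangle$. The operator $W_zW_w$ is a unimodular multiple of $W_{z+w}$. The same symbols are used in every dimension.

The sets $\{k\}\times\Z_d$ are called columns. For a prime $p$, a \emph{direction} is a subgroup of order $p$ of $\Z_p^2$, and its cosets are the \emph{lines} with this direction. Finally, $\omega(n)$ is the number and $\rad(n)$ the product of the distinct prime factors of $n$.

\section{Phase retrieval and transitive sets}\label{sec:basic}

Two classical uncertainty principles will be used. Every nonzero function $h$ on a finite abelian group $G$ satisfies
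\begin{equation}\label{eq:DS}
|\supp(h)|\cdot|\supp(\hat h)|\geq|G|,
\end{equation}
see \cite{DS} and \cite[Theorem A]{BL}. If $G=\Z_p$ for a prime $p$, then by \cite[Theorem 1.1]{Tao},
\begin{equation}\label{eq:Tao}
|\supp(h)|+|\supp(\hat h)|\geq p+1.
\end{equation}

\begin{definition}\mbox{}
\begin{enumerate}[label=\alph*)]
\item A window $g\in\C^d$ \emph{does phase retrieval} if, for all $f,\tilde f\in\C^d$, the identity $|V_g\tilde f|=|V_gf|$ implies $\tilde f\in\T f$.
\item A set $\Omega\subseteq\Z_d^2$ is \emph{transitive} if it meets $\supp(V_uv)$ for all $u,v\in\C^d\setminus\{0\}$.
\end{enumerate}
\end{definition}

The next lemma lists standard identities, all of which follow by inserting the definition of the STFT.

\begin{lemma}\label{lm:id}
Let $g,u,v\in\C^d$ and $k,l,x,y\in\Z_d$. Then,
\begin{enumerate}[label=\alph*)]
\item\label{id:prod} $\displaystyle\sum_{\xi,\eta\in\Z_d}V_gv(\xi,\eta)\overline{V_gu(\xi,\eta)}\,\ex\left(\frac{k\eta-l\xi}{d}\right)=d\cdot V_uv(k,l)\overline{V_gg(k,l)}$,
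\item\label{id:cov} $V_u(M_yT_xv)(k,l)=\ex(-x(l-y)/d)\cdot V_uv(k-x,l-y)$,
\item\label{id:sym} $|V_uv(k,l)|=|V_vu(-k,-l)|$.
\end{enumerate}
\end{lemma}

By \ref{id:prod}, we have $|V_g\tilde f|=|V_gf|$ if and only if $V_{\tilde f}\tilde f$ and $V_ff$ agree on $\supp(V_gg)$. Moreover, the whole of $V_ff$ determines all products $f_j\overline{f_{j-k}}$, and hence $f$ up to a factor in $\T$. The following necessary condition is the complement property of \cite{BCE}, written in terms of the ambiguity support.

\begin{lemma}\label{lm:nec}
If $g\in\C^d$ does phase retrieval, then $\supp(V_gg)$ is transitive.
\end{lemma}

\begin{proof}
Clearly, $g\neq0$. Suppose that $V_uv\cdot\overline{V_gg}=0$ for some $u,v\neq0$. By Lemma \ref{lm:id} \ref{id:prod}, the nonzero functions $V_gu$ and $V_gv$ have disjoint supports. Thus, $u$ and $v$ are linearly independent and $|V_g(u+v)|=|V_g(u-v)|$, a contradiction.
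\end{proof}

Our windows will be generic linear combinations of simple vectors.

\begin{lemma}\label{lm:generic}
For all $g_1,\dots,g_r\in\C^d$, there exists $g\in\C^d$ with
\begin{equation*}
\supp(V_gg)=\bigcup_{\alpha,\beta=1}^r\supp(V_{g_\beta}g_\alpha).
\end{equation*}
\end{lemma}

\begin{proof}
For $g=\sum c_\alpha g_\alpha$, we have $V_gg(z)=\sum c_\alpha\overline{c_\beta}\,V_{g_\beta}g_\alpha(z)$. This vanishes outside the union. For $z$ in the union, polarization shows that it is a nonzero polynomial in the real and imaginary parts of $c\in\C^r$. Hence, almost every $c$ will do.
\end{proof}

Applied to the standard basis, the lemma yields a window with full ambiguity support. In particular, $s(d)$ is well-defined and $s(d)\leq d^2$.\\

Each column of an STFT is a Fourier transform, and we will need the analogous fact for other lines. Let $(z,w)$ be a basis of $\Z_d^2$, i.e.\ a pair whose determinant is a unit. Then, $W_zW_w=\zeta W_wW_z$ for a primitive $d$-th root of unity $\zeta$, and $W_w^d=\beta^d\cdot\mathrm{id}$ for some $\beta\in\T$. Choose a unit vector $e_0$ and $\alpha\in\T$ with $W_ze_0=\alpha e_0$, and put $e_j:=\beta^{-j}W_w^je_0$. It follows that
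\begin{equation}\label{eq:basis}
W_ze_j=\alpha\zeta^je_j\quad\text{and}\quad W_we_j=\beta e_{j+1}\qquad(j\in\Z_d).
\end{equation}
Thus, $W_z$ has simple eigenvalues and $(e_j)$ is an orthonormal eigenbasis. We define
\begin{equation*}
\sigma_z(v):=\left|\{j\in\Z_d:\langle v,e_j\rangle\neq0\}\right|\qquad(v\in\C^d).
\end{equation*}
This number depends only on $v$ and on the subgroup generated by $z$. By \eqref{eq:basis}, it is unchanged when a time-frequency shift is applied to $v$.

\begin{lemma}\label{lm:lines}
Let $(z,w)$ and $(e_j)$ be as above, and let $\ell_k:=kw+\Z_dz$ for $k\in\Z_d$. For $u,v\in\C^d\setminus\{0\}$, put $A:=\{j:\langle v,e_j\rangle\neq0\}$ and $B:=\{j:\langle u,e_j\rangle\neq0\}$.
\begin{enumerate}[label=\alph*)]
\item\label{li:meet} The support of $V_uv$ meets $\ell_k$ if and only if $k\in A-B$. If $d$ is prime, it then contains at least $d+1-|A\cap(B+k)|$ points of $\ell_k$.
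\item\label{li:supp} For every $R\subseteq\Z_d$, the set $\bigcup_{k\in R}\ell_k$ is the support of an STFT.
\item\label{li:unc} We have $\sigma_z(v)\sigma_w(v)\geq d$. If $d$ is prime, then $\sigma_z(v)+\sigma_w(v)\geq d+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $W_{kw+lz}$ is a unimodular multiple of $W_z^lW_w^k$, \eqref{eq:basis} gives
\begin{equation*}
|V_uv(kw+lz)|=\Big|\sum_{j\in\Z_d}\langle v,e_j\rangle\overline{\langle u,e_{j-k}\rangle}\,\zeta^{-jl}\Big|.
\end{equation*}
As a function of $l$, the sum is a permuted Fourier transform of a vector with support $A\cap(B+k)$. Together with \eqref{eq:Tao}, this proves \ref{li:meet}. For \ref{li:supp}, take $u=e_0$ and $v=\sum_{k\in R}e_k$. Finally, the vectors $\sum_j\zeta^{jl}e_j$ form an eigenbasis of $W_w$, so \ref{li:unc} follows from \eqref{eq:DS} and \eqref{eq:Tao}.
\end{proof}

\section{An uncertainty principle in prime dimensions}\label{sec:prime}

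Throughout this section, $d=p$ is prime. Our aim is the following result.

\begin{theorem}\label{thm:UP}
Let $u,v\in\C^p$ be such that $V_uv$ does not vanish identically on any line in $\Z_p^2$. Then,
\begin{equation*}
|\supp(V_uv)|\geq\frac{p(p+1)}{2}.
\end{equation*}
\end{theorem}

We will pass to characteristic $p$, where all $p$-th roots of unity become equal to $1$. This is the classical idea behind Chebotar\"ev's theorem and \eqref{eq:Tao}, cf.\ \cite{Tao}. In our situation, it turns $V_uv$ into a polynomial in two variables whose translates span a space of dimension at most $p$. We first show that such a polynomial has a particular shape.

Let $K$ be a field of characteristic $p$. We identify functions $\Z_p^2\to K$ with polynomials in $K[k,l]$ of degree less than $p$ in each variable. For these, Taylor's formula reads $Q(k+x,l)=\sum_{i<p}x^i\partial_k^iQ(k,l)/i!$. Since the Vandermonde matrix $(x^i)_{x\in\Z_p,\,0\leq i<p}$ is invertible, $\partial_kQ$ is a linear combination of translates of $Q$, and so is $\partial_lQ$. Hence, every translation-invariant space of functions is invariant under all \emph{directional derivatives}, by which we mean the nonzero $K$-linear combinations of $\partial_k$ and $\partial_l$.

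\begin{lemma}\label{lm:weight}
Let $Q\colon\Z_p^2\to K$ be a nonzero function whose translates span a space $M$ of dimension at most $p$. Then, there are linearly independent linear forms $X,Y\in K[k,l]$ and coefficients $c_{ij}\in K$ such that
\begin{equation}\label{eq:weight}
Q=\sum_{i+2j\leq p-1}c_{ij}X^iY^j.
\end{equation}
\end{lemma}

\begin{proof}
Let $D$ be the total degree of $Q$ and $Q_D$ its homogeneous part of degree $D$. For $0\leq e\leq D$, let $M_e$ be the space of the homogeneous parts of degree $e$ of all $R\in M$ with $\deg R\leq e$, and put $h_e:=\dim M_e$. Then, $h_0+\dots+h_D=\dim M\leq p$, and directional derivatives map $M_e$ into $M_{e-1}$.

If $k^il^j$ occurs in $Q_D$, then $i,j<p$, and so $\partial_k^{a}\partial_l^{b}Q_D\neq0$ for all $a\leq i$ and $b\leq j$. Therefore, $h_e\geq1$ for $0\leq e\leq D$, and in particular $D<p$.

Assume first that no directional derivative annihilates $Q_D$, which forces $D\geq2$. We claim that $h_e\geq2$ for $1\leq e\leq D-1$. Otherwise, $M_e$ is spanned by a single form $G$. Pick $0\neq H\in M_{e+1}$. The two partial derivatives of $H$ are multiples of $G$, and they are not both zero since $0<e+1<p$. Hence, some directional derivative $\partial$ annihilates $H$, and then it also annihilates $G$. All derivatives of $Q_D$ of order $D-e$ are multiples of $G$, so all derivatives of $\partial Q_D$ of order $D-e$ vanish. As $\partial Q_D$ is homogeneous of degree $D-1$ and $D-e\leq D-1<p$, we obtain $\partial Q_D=0$, a contradiction. The claim gives $p\geq2D\geq4$. Thus, $p$ is odd and $2D\leq p-1$, so that \eqref{eq:weight} holds for any choice of $X$ and $Y$.

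In the remaining case, we can choose linear coordinates $X,Y$ over $K$ with $\partial_YQ_D=0$. Then, $Q_D$ is a multiple of $X^D$, and differentiation shows that $X^e\in M_e$ for all $e\leq D$. For $0\neq R\in M$, define
\begin{equation*}
\varphi(R):=h_0+\dots+h_{\deg R},
\end{equation*}
so that $\deg R+1\leq\varphi(R)\leq p$. We claim that $\varphi(\partial_YR)\leq\varphi(R)-2$ whenever $\partial_YR\neq0$. Let $e:=\deg R$. If $h_e\geq2$, the claim follows from $\deg\partial_YR\leq e-1$. If $h_e=1$, the leading form of $R$ is a multiple of $X^e$. Then $\deg\partial_YR\leq e-2$, and the claim follows as well.

Now suppose that $X^iY^j$ occurs in $Q$. Since $j<p$, the monomial $X^i$ occurs in $\partial_Y^jQ$, and therefore $i+1\leq\varphi(\partial_Y^jQ)\leq p-2j$.
\end{proof}

As a field, $\C$ is isomorphic to an algebraic closure of $\mathbb{Q}_p$. It thus carries a non-Archimedean absolute value $|\cdot|_p$ with $|p|_p<1$, which we fix. Let $\mathcal O:=\{x\in\C:|x|_p\leq1\}$, and let $\red\colon\mathcal O\to K$ be the quotient map modulo the maximal ideal $\{x:|x|_p<1\}$. The field $K$ has characteristic $p$, and $\red$ maps every $p$-th root of unity to $1$ because $x^p-1=(x-1)^p$ in $K$.

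For a complex vector space $\mathcal E$ of functions on $\Z_p^2$, we write $\red(\mathcal E)$ for the $K$-vector space of all $\red(G)$, where $G\in\mathcal E$ takes values in $\mathcal O$. A linear relation between such functions can be scaled so that all coefficients lie in $\mathcal O$ and one of them is $1$. Consequently,
\begin{equation}\label{eq:dim}
\dim_K\red(\mathcal E)\leq\dim_\C\mathcal E.
\end{equation}

The main difficulty is that the reduction of $V_uv$ may vanish on many lines even though $V_uv$ does not. We will deal with these lines by rescaling them before we reduce.

\begin{proof}[Proof of Theorem \ref{thm:UP}]
We have to show that $F:=V_uv$ has at most $\binom p2$ zeros. By Lemma \ref{lm:id} \ref{id:cov}, the space $\mathcal E:=\{V_uf:f\in\C^p\}$ has the following property.
\begin{itemize}
\item[$(\ast)$] We have $\dim\mathcal E\leq p$, and every translate of an element of $\mathcal E$ belongs to $\mathcal E$ after pointwise multiplication by suitable $p$-th roots of unity.
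\end{itemize}
We will only use $(\ast)$ and the fact that $F\in\mathcal E$ does not vanish identically on any line. Both are preserved by invertible linear substitutions of $\Z_p^2$.

Scale $F$ so that $\max|F|_p=1$, and let $Q:=\red(F)\neq0$. By $(\ast)$, the span $M$ of the translates of $Q$ is contained in $\red(\mathcal E)$. By \eqref{eq:dim} and Lemma \ref{lm:weight}, $Q$ has the form \eqref{eq:weight}. In other words, its weighted degree is at most $p-1$ if $X$ has weight $1$ and $Y$ has weight $2$. This remains true if we rescale $X$ or replace $Y$ by any other linear form independent of $X$.

\medskip
\emph{Case 1: $X$ is not a multiple of a form with coefficients in $\Z_p$.} We may assume that $X=k+\alpha l$ with $\alpha\in K\setminus\Z_p$, and that $Y=l$. Then, $X$ is injective on $\Z_p^2$, and at every point of $\Z_p^2$ we have
\begin{equation*}
Y=\frac{X^p-X}{\alpha^p-\alpha}.
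\end{equation*}
Inserting this into \eqref{eq:weight}, we find a nonzero polynomial $q$ in one variable with $Q=q(X)$ on $\Z_p^2$. Its degree is at most $\binom p2$, since $i+pj\leq\frac p2(i+2j)$. Hence, $Q$ has at most $\binom p2$ zeros, and every zero of $F$ is one of them.

\medskip
\emph{Case 2: $X$ is a multiple of a form with coefficients in $\Z_p$.} After a linear substitution of $\Z_p^2$, we may assume that $X=k$ and $Y=l$. By hypothesis, the numbers
\begin{equation*}
\nu_k:=\max_{l\in\Z_p}|F(k,l)|_p\qquad(k\in\Z_p)
\end{equation*}
are positive. Let $J:=\{k:\nu_k=1\}$ and $c:=|J|\geq1$. The function $Q$ vanishes identically on exactly those columns whose index is not in $J$. As its degree in $l$ is less than $p$, it factors as
\begin{equation}\label{eq:factor}
Q=Q_1\cdot\prod_{x\notin J}(k-x).
\end{equation}
The weighted degree of $Q_1$ is at most $p-1-(p-c)=c-1$, so its degree in $l$ is at most $(c-1)/2$. Therefore, the columns with index in $J$ contain at most $\binom c2$ zeros of $F$ in total.

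For the other columns, we claim that
\begin{equation}\label{eq:claim}
|\{l:F(k_0,l)=0\}|\leq|\{k:\nu_k>\nu_{k_0}\}|\qquad(k_0\notin J).
\end{equation}
Fix $k_0\notin J$ and let $I:=\{k:\nu_k\leq\nu_{k_0}\}$, so that $|I|\leq p-c$. Choose $\lambda\in\C$ with $|\lambda|_p=\nu_{k_0}$. Put $\lambda_k:=\lambda$ for $k\in I$, and choose $\lambda_k\in\C$ with $|\lambda_k|_p=\nu_k$ for $k\notin I$. For $G\in\mathcal E$, we write $G'(k,l):=G(k,l)/\lambda_k$, and we consider
\begin{equation*}
M':=\red\left(\{G':G\in\mathcal E\}\right).
\end{equation*}
By \eqref{eq:dim}, $\dim M'\leq p$. Since the weights do not depend on $l$, $(\ast)$ shows that $M'$ is invariant under the difference operator $\Delta R(k,l):=R(k,l+1)-R(k,l)$. We now exhibit two families of elements of $M'$.

First, let $R\in M$, say $R=\red(G)$ with $G\in\mathcal E$. As $|\lambda/\lambda_k|_p<1$ for $k\notin I$, the function $\lambda G'$ takes values in $\mathcal O$ and reduces to $\mathbf 1_I(k)R(k,l)$. Thus, $\mathbf 1_I\cdot M\subseteq M'$. By \eqref{eq:factor}, the highest nonvanishing derivative $\partial_l^jQ$ is a polynomial in $k$ alone whose degree lies between $p-c$ and $p-1$. Differentiating it with respect to $k$, we see that $M$ contains all polynomials in $k$ of degree at most $p-c$. By interpolation, $M'$ contains the indicator functions of the $|I|$ columns with index in $I$.

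Second, $F'$ takes values in $\mathcal O$, and $R_0:=\red(F')\in M'$ restricts to a nonzero polynomial $R_0(k_0,\cdot)$ of some degree $\mu<p$. On this column, the $\mu$ functions $R_0,\Delta R_0,\dots,\Delta^{\mu-1}R_0$ have degrees $\mu,\mu-1,\dots,1$. They are therefore linearly independent modulo the functions that do not depend on $l$.

Together, the two families give $|I|+\mu\leq p$. Every zero of $F(k_0,\cdot)$ is a zero of $R_0(k_0,\cdot)$, so there are at most $\mu\leq p-|I|$ of them. This proves \eqref{eq:claim}.

Finally, we arrange the columns in positions $0,\dots,p-1$ such that $\nu_k$ is nonincreasing. By \eqref{eq:claim}, the column in position $i\geq c$ contains at most $i$ zeros. The total number of zeros is thus at most $\binom c2+\sum_{i=c}^{p-1}i=\binom p2$.
\end{proof}

Equality is possible for every prime. The vector $v$ below is an instance of the cyclic quantum dilogarithm \cite{FK}.

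\begin{example}\label{ex:sharp}
Let $\zeta:=\ex(1/p)$, and define $u,v\in\C^p$ by
\begin{equation*}
v_j:=\prod_{r=1}^j\left(2^{1/p}-\zeta^r\right),\qquad u_j:=1/\overline{v_j}\qquad(0\leq j\leq p-1).
\end{equation*}
Then, $\supp(V_uv)=\{(k,l):0\leq l\leq k\leq p-1\}$, and this set meets every line.
\end{example}

\begin{proof}
Since $\prod_{r=1}^p(2^{1/p}-\zeta^r)=2-1=1$, the relation $v_j/v_{j-1}=2^{1/p}-\zeta^j$ holds for all $j\in\Z_p$. For $0\leq k\leq p-1$, it gives
\begin{equation*}
v_j\overline{u_{j-k}}=q_k(\zeta^j),\qquad\text{where}\quad q_k(x):=\prod_{r=0}^{k-1}\left(2^{1/p}-\zeta^{-r}x\right).
\end{equation*}
Hence, $V_uv(k,l)$ is $p$ times the coefficient of $x^l$ in $q_k$ for $0\leq l\leq p-1$. It vanishes for $l>k$ and is nonzero for $l=0$ and $l=k$. The support thus lies in the stated triangle and contains two nonparallel lines, so it meets every line. By Theorem \ref{thm:UP}, it is the whole triangle.
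\end{proof}

If $V_uv$ does vanish on a line, its support can be estimated by combining \eqref{eq:Tao} with the Cauchy--Davenport theorem, as in \cite{KPR}. We thereby obtain a description of all pairs below the threshold of Theorem \ref{thm:UP}. For a direction $L$ with generator $z$, we write $\sigma_L:=\sigma_z$, and we call $v\neq0$ \emph{$L$-sparse} if $\sigma_L(v)\leq p/2$. By Lemma \ref{lm:lines} \ref{li:unc}, a vector is $L$-sparse for at most one $L$.

\begin{corollary}\label{cor:structure}
Let $u,v\in\C^p\setminus\{0\}$ satisfy $|\supp(V_uv)|<p(p+1)/2$. Then, there is a direction $L$ such that
\begin{equation*}
\max\{\sigma_L(u),\sigma_L(v)\}\leq\frac{|\supp(V_uv)|}{p}.
\end{equation*}
In particular, $u$ and $v$ are both $L$-sparse.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:UP}, $V_uv$ vanishes on a line. Let $L$ be its direction, let $A$ and $B$ be as in Lemma \ref{lm:lines} for a generator $z$ of $L$, and put $a:=|A|$ and $b:=|B|$. Then $A-B\neq\Z_p$, so the Cauchy--Davenport theorem gives $|A-B|\geq a+b-1$. By Lemma \ref{lm:lines} \ref{li:meet},
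\begin{align*}
|\supp(V_uv)|&\geq\sum_{k\in A-B}\left(p+1-|A\cap(B+k)|\right)\geq(p+1)(a+b-1)-ab\\
&=pa+(b-1)(p+1-a)\geq pa.
\end{align*}
By symmetry, $|\supp(V_uv)|\geq pb$ as well. Finally, an integer less than $(p+1)/2$ is at most $p/2$.
\end{proof}

\begin{corollary}\label{cor:prime}
For every prime $p$, we have $s(p)\geq p(p+1)/2$.
\end{corollary}

\begin{proof}
If $g$ does phase retrieval, then $\supp(V_gg)$ meets every line by Lemma \ref{lm:nec} and Lemma \ref{lm:lines} \ref{li:supp}. Now apply Theorem \ref{thm:UP}.
\end{proof}

\section{A lower bound in arbitrary dimensions}\label{sec:lower}

To pass between dimensions, we use the polyphase decomposition. Let $d=nb$ with integers $n\geq2$ and $b\geq1$. For $f\in\C^d$ and $a\in\Z$, we define the \emph{component} $f^{(a)}\in\C^n$ by $f^{(a)}_t:=f_{a+bt}$. Note that $f^{(a+b)}$ is a translate of $f^{(a)}$. Conversely, for $v\in\C^n$, we let $\iota_av\in\C^d$ be the vector that is supported in $a+b\Z_d$ and satisfies $(\iota_av)^{(a)}=v$.

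For $k\in\Z$ and $z=(x,y)\in\Z_n^2$, we define the \emph{cell}
\begin{equation*}
\Gamma(k,z):=\left\{(k+bx,l)\in\Z_d^2\,:\,l\equiv y\bmod n\right\}.
\end{equation*}
Each cell has $b$ elements, and the cells with $0\leq k<b$ form a partition of $\Z_d^2$.

\begin{lemma}\label{lm:cells}\mbox{}
\begin{enumerate}[label=\alph*)]
\item\label{ce:ft} Let $f,g\in\C^d$, $k\in\Z$ and $z\in\Z_n^2$. The restriction of $V_gf$ to $\Gamma(k,z)$ is the image of the vector
\begin{equation*}
\left(V_{g^{(a-k)}}f^{(a)}(z)\right)_{0\leq a<b}
\end{equation*}
under an invertible linear map that does not depend on $f$ and $g$. If this vector has exactly $r\geq1$ nonzero entries, then $\supp(V_gf)$ contains at least $b/r$ points of $\Gamma(k,z)$.
\item\label{ce:atom} For $u,v\in\C^n$ and $a,a'\in\Z$, we have
\begin{equation*}
\supp\left(V_{\iota_{a'}u}\,\iota_av\right)=\bigcup_{z\in\supp(V_uv)}\Gamma(a-a',z).
\end{equation*}
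\end{enumerate}
\end{lemma}

\begin{proof}
Substituting $j=a+bt$ in the definition of the STFT gives
\begin{equation}\label{eq:poly}
V_gf(k+bx,l)=\sum_{a}\ex(-al/d)\,V_{g^{(a-k)}}f^{(a)}(x,l\bmod n),
\end{equation}
where $a$ runs through any complete residue system modulo $b$. On $\Gamma(k,z)$, we can write $l=y+n\xi$ with a fixed integer $y$ and $\xi\in\Z_b$, so that $\ex(-al/d)=\ex(-ay/d)\ex(-a\xi/b)$. The map in \ref{ce:ft} is thus a multiplication by unimodular factors followed by the Fourier transform on $\Z_b$, and the estimate is \eqref{eq:DS}.

The STFT in \ref{ce:atom} vanishes unless its first argument is congruent to $a-a'$ modulo $b$. For $k=a-a'$, the sum \eqref{eq:poly} reduces to the single term $\ex(-al/d)V_uv(x,l\bmod n)$.
\end{proof}

We now apply Corollary \ref{cor:structure} to the components of a window. Either they are all sparse in the same direction, or many pairs of them have an STFT with large support.

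\begin{theorem}\label{thm:lower}
Let $p$ be a prime factor of $d$, and let $g\in\C^d$ be such that $\supp(V_gg)$ is transitive. Then, $|\supp(V_gg)|\geq dp/4$. In particular, $s(d)\geq dp/4$.
\end{theorem}

\begin{proof}
We use the decomposition with $n=p$ and $b=d/p$. Let $S:=\supp(V_gg)$ and $A:=\{0\leq a<b:g^{(a)}\neq0\}$, which is nonempty.

\medskip
\emph{Case 1: There is a direction $L$ such that $g^{(a)}$ is $L$-sparse for all $a\in A$.} Let $0\leq k<b$, and let $\ell\subseteq\Z_p^2$ be a line with direction $L$. By Lemma \ref{lm:lines} \ref{li:supp} and Lemma \ref{lm:cells} \ref{ce:atom}, the set $\bigcup_{z\in\ell}\Gamma(k,z)$ is the support of a nonzero STFT, so it meets $S$. By Lemma \ref{lm:cells} \ref{ce:ft}, there is $a\in A$ such that $V_{g^{(a-k)}}g^{(a)}$ does not vanish identically on $\ell$. Since $\sigma_L(g^{(a)})\leq p/2$, Lemma \ref{lm:lines} \ref{li:meet} shows that it is nonzero at more than $p/2$ points $z\in\ell$. Each of the corresponding cells $\Gamma(k,z)$ meets $S$. Summing over the $bp$ pairs $(k,\ell)$, we obtain $|S|\geq dp/2$.

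\medskip
\emph{Case 2: There is no such direction.} We can then find $a_0\in A$ and $A'\subseteq A$ with $|A'|\geq|A|/2$ such that, for every $a'\in A'$, the vectors $g^{(a_0)}$ and $g^{(a')}$ are not sparse in a common direction. Indeed, if some $g^{(a_0)}$ with $a_0\in A$ is not sparse in any direction, we take $A':=A$. Otherwise, the directions split $A$ into at least two nonempty classes. We pick $a_0$ in a smallest class and let $A'$ be the complement of this class.

For $a'\in A'$, let $0\leq k<b$ be congruent to $a_0-a'$ modulo $b$. Then, $g^{(a_0-k)}$ is a translate of $g^{(a')}$. By Corollary \ref{cor:structure}, $V_{g^{(a_0-k)}}g^{(a_0)}(z)\neq0$ holds for at least $p^2/2$ points $z$. For each of them, the vector in Lemma \ref{lm:cells} \ref{ce:ft} has between $1$ and $|A|$ nonzero entries, so that $|S\cap\Gamma(k,z)|\geq b/|A|$. Different $a'$ lead to different $k$, and therefore
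\begin{equation*}
|S|\geq\frac{|A|}{2}\cdot\frac{p^2}{2}\cdot\frac{b}{|A|}=\frac{dp}{4}.
\end{equation*}
The bound for $s(d)$ follows from Lemma \ref{lm:nec}.
\end{proof}

\section{Windows with small ambiguity support}\label{sec:upper}

We keep the factorization $d=nb$. A signal can be recovered by determining each component up to a phase and then comparing these phases. For the second step, a transitive set in dimension $n$ is enough.

\begin{lemma}\label{lm:suff}
Let $\Omega\subseteq\Z_n^2$ be transitive and $g\in\C^d$. Suppose that $\supp(V_gg)$ contains $\Gamma(0,z)$ for all $z\in\Z_n^2$, as well as $\Gamma(k,z)$ for all $0<k<b$ and $z\in\Omega$. Then, $g$ does phase retrieval.
\end{lemma}

\begin{proof}
Let $|V_g\tilde f|=|V_gf|$. Then, $V_{\tilde f}\tilde f$ and $V_ff$ agree on the listed cells, and Lemma \ref{lm:cells} \ref{ce:ft} yields
\begin{equation}\label{eq:agree}
V_{\tilde f^{(a-k)}}\tilde f^{(a)}(z)=V_{f^{(a-k)}}f^{(a)}(z)\qquad(0\leq a<b)
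\end{equation}
for all listed pairs $(k,z)$. The case $k=0$ gives $\tilde f^{(a)}=\gamma_af^{(a)}$ with $\gamma_a\in\T$. Now let $0\leq a'<a<b$ be such that $f^{(a')}$ and $f^{(a)}$ are nonzero. By transitivity, $V_{f^{(a')}}f^{(a)}(z)\neq0$ for some $z\in\Omega$, and \eqref{eq:agree} with $k=a-a'$ shows that $\gamma_a\overline{\gamma_{a'}}=1$. Hence, $\tilde f\in\T f$.
\end{proof}

By Theorem \ref{thm:UP}, the support of a single STFT in a prime dimension cannot be both small and transitive. The two-window approach of \cite{Bar} suggests using a union of several supports instead. If we simply add the vectors involved, however, their cross terms fill the plane. We avoid this by placing the vectors in different components, in such a way that the desired pairs occur at every distance $k$, while all other pairs occur at only few distances. The digit sets that achieve this are similar in spirit to sets with many differences and few sums \cite{Ruz}.

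\begin{theorem}\label{thm:merge}
Let $d=nb$ and $N\geq2$, and let $u_1,v_1,\dots,u_N,v_N\in\C^n$ be such that $\Omega:=\bigcup_{i=1}^N\supp(V_{u_i}v_i)$ is transitive. Then,
\begin{equation*}
\frac{s(d)}{d^2}\leq64^N\left(\frac{|\Omega|}{n^2}+\frac{1}{b^{1/4}}\right).
\end{equation*}
\end{theorem}

\begin{proof}
Let $t=2^r$ be the power of two with $N<t\leq2N$, so that $t\geq4$. We identify $\{0,\dots,t-1\}$ with the vector space $\Z_2^r$ and choose $N$ of its $t-1$ linear hyperplanes, say $H_1,\dots,H_N$. The union of two of the $2N$ sets $H_i$, $H_i^c$ has at most $3t/4$ elements, unless the two sets are complements of each other.

Put $h:=\lceil b^{1/t}\rceil\leq2b^{1/t}$, and define the sets of integers
\begin{equation*}
A_i:=\Big\{\sum_{x\in H_i}c_xh^x:0\leq c_x<h\Big\},\qquad B_i:=\Big\{-\sum_{x\in H_i^c}c_xh^x:0\leq c_x<h\Big\},
\end{equation*}
where the $c_x$ are integer digits. Then,
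\begin{equation}\label{eq:good}
A_i-B_i=\{0,\dots,h^t-1\}\quad\text{and}\quad b\leq h^t\leq2^tb.
\end{equation}
Let $(E,E')$ be a pair of sets from the list $\{0\},A_1,B_1,\dots,A_N,B_N$ other than the pairs $(A_i,B_i)$ and $(B_i,A_i)$. The elements of $E-E'$ involve at most $3t/4$ powers of $h$, each with a coefficient from a fixed set of fewer than $2h$ integers. Hence,
\begin{equation}\label{eq:bad}
|E-E'|\leq(2h)^{3t/4}\leq2^{3t/2}b^{3/4}.
\end{equation}

Let $g$ be the window that Lemma \ref{lm:generic} provides for the family
\begin{equation*}
\iota_0\delta_j\ \ (j\in\Z_n),\qquad\iota_av_i\ \ (1\leq i\leq N,\ a\in A_i),\qquad\iota_{a'}u_i\ \ (1\leq i\leq N,\ a'\in B_i).
\end{equation*}
We compute its ambiguity support with Lemma \ref{lm:cells} \ref{ce:atom}. Pairs of vectors of the first kind contribute all cells $\Gamma(0,z)$. By \eqref{eq:good}, the transforms $V_{\iota_{a'}u_i}\,\iota_av_i$ together contribute exactly the cells $\Gamma(k,z)$ with $0\leq k<h^t$ and $z\in\Omega$. Thus, $g$ does phase retrieval by Lemma \ref{lm:suff}.

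The latter cells contain at most $2^tb^2|\Omega|$ points. By Lemma \ref{lm:id} \ref{id:sym}, the same bound holds for the contribution of the transforms $V_{\iota_av_i}\,\iota_{a'}u_i$. Every other pair of vectors contributes only cells $\Gamma(k,z)$ with $k$ in one of the sets $E-E'$ from \eqref{eq:bad}. There are at most $(2N+1)^2\leq4t^2$ such sets, and each $k$ accounts for $n^2b$ points. Altogether,
\begin{equation*}
|\supp(V_gg)|\leq2^{t+1}b^2|\Omega|+4t^2\,2^{3t/2}n^2b^{7/4}\leq8^t\left(\frac{|\Omega|}{n^2}+\frac{1}{b^{1/4}}\right)d^2,
\end{equation*}
where we have used $4t^2\leq2^{3t/2}$ for $t\geq4$. Since $t\leq2N$, the assertion follows.
\end{proof}

It remains to find small transitive sets that are unions of few STFT supports. Both of the following examples rest on uncertainty principles.

\begin{examples}\label{ex:trans}
Let $n\geq2$.
\begin{enumerate}[label=\alph*)]
\item\label{tr:sqfree} If $n$ is squarefree, there is a transitive set $\Omega\subseteq\Z_n^2$ which is a union of $2^{\omega(n)}$ STFT supports and satisfies $|\Omega|\leq2^{\omega(n)}n$.
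\item\label{tr:gen} For every $n$, there is a transitive set $\Omega\subseteq\Z_n^2$ which is a union of three STFT supports and satisfies $|\Omega|\leq27\,n^{7/4}\log n$.
\end{enumerate}
\end{examples}

\begin{proof}\mbox{}
\begin{enumerate}[label=\alph*)]
\item For every divisor $e$ of $n$, the subgroup $\Lambda_e:=e\Z_n\times\frac ne\Z_n$ has $n$ elements and is the ambiguity support of the indicator function of $e\Z_n$. Let $\Omega$ be the union of these subgroups.

The Chinese remainder theorem identifies $\C^n$ with $\bigotimes_q\C^q$, where $q$ runs through the prime factors of $n$. The operators $W_z$ with $z\in\Lambda_e$ are the tensor products of arbitrary modulations in the factors with $q\mid e$ and arbitrary translations in the others. They span all operators that are diagonal in the corresponding product of standard bases and Fourier bases. Let $\Phi_q$ be the union of the standard basis and the Fourier basis of $\C^q$, and let $\Phi$ be the family of all products $\bigotimes_q\phi_q$ with $\phi_q\in\Phi_q$. If $V_uv$ vanishes on $\Omega$, it follows that $\langle v,\phi\rangle\langle\phi,u\rangle=0$ for all $\phi\in\Phi$. To conclude that $u=0$ or $v=0$, it suffices to show that $\Phi$ has the complement property, i.e.\ that in every partition of $\Phi$ into two parts, one part is spanning.

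By \eqref{eq:Tao}, a nonzero vector is orthogonal to at most $q-1$ of the $2q$ elements of $\Phi_q$, so $\Phi_q$ has the complement property. This property passes from two families $\Psi,\Psi'$ to $\Psi\otimes\Psi'$. Indeed, colour $\Psi\otimes\Psi'$ with two colours. For each $\psi'\in\Psi'$, pick a colour such that the $\psi\in\Psi$ for which $\psi\otimes\psi'$ has this colour are spanning. One of the colours is picked by a spanning set of vectors $\psi'$, and the products of this colour span the tensor product. Induction on $\omega(n)$ finishes the proof.

\item We first find $R\subseteq\Z_n$ with $|R|\leq9n^{3/4}\log n$ that meets $A-B$ whenever $|A|,|B|\geq\sqrt n$. The argument, a union bound over small subsets, is familiar from random Cayley graphs, cf.\ \cite{Alon}.

Let $r:=\lfloor n^{1/4}\rfloor\geq n^{1/4}/2$. Given $A$ and $B$, fix $A'\subseteq A$ with $|A'|=r$ and choose $y_1,\dots,y_r\in B$ successively as follows. If $0\leq i<r$ and $U:=A'-\{y_1,\dots,y_i\}$, then
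\begin{equation*}
\sum_{y\in B}|(A'-y)\cap U|\leq r|U|\leq ir^2\leq i|B|,
\end{equation*}
so there is $y_{i+1}\in B$ such that $A'-y_{i+1}$ has at least $r-i$ elements outside $U$. In the end, $A'-\{y_1,\dots,y_r\}$ is a subset of $A-B$ with at least $r^2/2$ elements. At most $n^{2r}$ sets arise in this way. The probability that $\rho$ independent uniform elements of $\Z_n$ miss one of them is at most $n^{2r}\exp(-\rho r^2/(2n))$. This is less than $1$ for $\rho:=\lfloor4n\log(n)/r\rfloor+1\leq9n^{3/4}\log n$, so $R$ exists.

Any two of the vectors $z_1:=(0,1)$, $z_2:=(1,0)$ and $z_3:=(1,1)$ form a basis of $\Z_n^2$. With $z_4:=z_1$, we put
\begin{equation*}
\Omega:=\bigcup_{i=1}^3\left\{kz_{i+1}+lz_i:k\in R,\ l\in\Z_n\right\}.
\end{equation*}
This set has at most $3n|R|$ elements, and it is a union of three STFT supports by Lemma \ref{lm:lines} \ref{li:supp}. Let $u,v\neq0$. By Lemma \ref{lm:lines} \ref{li:unc}, the inequality $\sigma_{z_i}(u)<\sqrt n$ holds for at most one $i\in\{1,2,3\}$, and the same is true for $v$. For some $i$, both $\sigma_{z_i}(u)$ and $\sigma_{z_i}(v)$ are therefore at least $\sqrt n$. By the choice of $R$ and Lemma \ref{lm:lines} \ref{li:meet}, $\supp(V_uv)$ meets $\Omega$.\qedhere
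\end{enumerate}
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If $d\geq2$ has the largest prime factor $P$, and $m:=d/P$, then
\begin{equation*}
\frac{1}{4m}\leq\frac{s(d)}{d^2}\leq C\,\frac{\log(2m)}{m^{1/8}}.
\end{equation*}
In particular, $s(d)/d^2\to0$ holds along a sequence of dimensions if and only if $d/P\to\infty$ along this sequence.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}. For the upper bound, we may assume that $m\geq2$. Take a chain of divisors from $1$ to $d$ in which consecutive quotients are prime, and let $n$ be its first member with $n\geq\sqrt m$. Then, $2\leq n<P\sqrt m$ and thus $b:=d/n>\sqrt m$. Theorem \ref{thm:merge} and Example \ref{ex:trans} \ref{tr:gen} give
\begin{equation*}
\frac{s(d)}{d^2}\leq64^3\left(\frac{27\log n}{n^{1/4}}+\frac1{b^{1/4}}\right).
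\end{equation*}
Here, $b^{-1/4}\leq m^{-1/8}$. Writing $n=y\sqrt m$ with $y\geq1$ and using $y^{-1/4}\log y\leq2$, we also get $n^{-1/4}\log n\leq m^{-1/8}(2+\log m)$.
\end{proof}

For every fixed $m_0$, the dimensions with $m\leq m_0$ have natural density zero, since the primes do. Hence, $s(d)=o(d^2)$ along a set of dimensions of density one. When $P$ is large, the first of our two examples gives a much more precise result.

\begin{theorem}\label{thm:sharp}
Let $d$, $P$ and $m$ be as in Theorem \ref{thm:main}, and assume that $P\geq d^{4/5}$. With $N:=2^{\omega(m)}$, we have
\begin{equation}\label{eq:sharp}
\frac14\,dP\leq s(d)\leq128^{N}\frac{m}{\rad(m)}\,dP.
\end{equation}
In particular, the following hold.
\begin{enumerate}[label=\alph*)]
\item\label{sh:const} For squarefree $d$ with $P\geq d^{4/5}$, the ratio $s(d)/(dP)$ lies between $1/4$ and a constant depending only on $\omega(d)$.
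\item\label{sh:aa} As $d\to\infty$ with $P\geq d^{4/5}$, outside an exceptional set of natural density zero, we have $s(d)=d^{1+o(1)}P$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}, and the upper bound is trivial for $m=1$. For $m\geq2$, let $n:=\rad(m)$ and $b:=d/n$. The assumption is equivalent to $P\geq m^4$, so that $b\geq n^4$. By Theorem \ref{thm:merge} and Example \ref{ex:trans} \ref{tr:sqfree},
\begin{equation*}
s(d)\leq64^N\,\frac{N+1}{n}\,d^2\leq128^N\,\frac mn\,dP.
\end{equation*}
This proves \eqref{eq:sharp} and \ref{sh:const}.

By the Hardy--Ramanujan theorem, $\omega(d)$ has normal order $\log\log d$, see \cite{Ten}. As $\log2<0.7$, we have $N\leq(\log d)^{0.7}$ outside a set of density zero. Moreover, $m/\rad(m)$ divides the largest square divisor of $d$, which is at most $\log d$ outside a set of density zero because $\sum j^{-2}$ converges. For the remaining $d$, the factor in \eqref{eq:sharp} is $d^{o(1)}$, which proves \ref{sh:aa}.
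\end{proof}

\begin{remarks}\label{rem:final}\mbox{}
\begin{enumerate}[label=\arabic*)]
\item The integers with $P\geq d^{4/5}$ have natural density $\log(5/4)\approx0.22$ by Dickman's theorem \cite{Ten}. Theorem \ref{thm:sharp} thus determines the exponent of $s(d)$ for a positive proportion of all dimensions.
\item Some restriction on $P$ is needed in Theorem \ref{thm:sharp}, because $s(d)\geq d^{3/2}$ always holds. To see this, let $S=\supp(V_gg)$ be transitive and $z\in\Z_d^2$. The function $V_g(W_zg)\cdot\overline{V_gg}$ has the nonempty support $(S+z)\cap S$, and by Lemma \ref{lm:id} \ref{id:prod}, its Fourier transform has a support of the same size. Now \eqref{eq:DS} gives $|(S+z)\cap S|\geq d$, and summing over $z$ yields $|S|^2\geq d^3$.
\end{enumerate}
\end{remarks}

\section{Conclusion and outlook}

Theorem \ref{thm:main} characterizes the sequences of dimensions along which a window doing phase retrieval can have an ambiguity function that is almost entirely zero. It provides windows whose number of zeros scales with $d^2$ whenever $d/P$ exceeds an absolute constant. For the dimensions covered by Theorem \ref{thm:sharp} \ref{sh:const}, we have also obtained the lower bound asked for in \cite{Bar}, sharp up to a constant factor.\\

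Two quantitative questions remain open. First, we have not determined the best constant in Corollary \ref{cor:prime}. Theorem \ref{thm:UP} is optimal, but Example \ref{ex:sharp} uses two different vectors, and our proof does not exploit the symmetry of an ambiguity support. It would be interesting to know whether the proportion $3/4$ from the sufficient condition in \cite{Bar} is the true limit of $s(p)/p^2$.

Second, we do not know the order of $s(d)$ when $d$ has only small prime factors. For powers of two, our results place it between $d^{3/2}$ and a constant multiple of $d^{15/8}\log d$. A version of Corollary \ref{cor:structure} for prime powers would be a natural next step.\\

Finally, all of our statements concern uniqueness. The windows of Theorem \ref{thm:merge} have generic coefficients, and we have no stability estimates for them. Likewise, the proof of Theorem \ref{thm:UP} sees only exact zeros and gives no information about entries that are merely small.

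\begin{thebibliography}{99}

\bibitem{phasebook} M.~Allain et al. Phasebook: a survey of selected open problems in phase retrieval. \emph{Sampl. Theory Signal Process. Data Anal.} 23 (2025), article 23.

\bibitem{Alon} N.~Alon. Large sets in finite fields are sumsets. \emph{J. Number Theory} 126 (2007), 110--118.

\bibitem{BCE} R.~Balan, P.~Casazza and D.~Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20 (2006), 345--356.

\bibitem{PRinj} D.~Bartusel. Injectivity conditions for STFT phase retrieval on $\Z$, $\Z_d$ and $\R^d$. \emph{J. Fourier Anal. Appl.} 29 (2023).

\bibitem{Bar} D.~Bartusel. Uncertainty principles as a tool for STFT phase retrieval. arXiv:2605.31507 (2026).

\bibitem{BL} A.~Bir\'o and V.~F.~Lev. Uncertainty in finite planes. arXiv:1808.07424 (2018).

\bibitem{BF} I.~Bojarovska and A.~Flinth. Phase retrieval from Gabor measurements. \emph{J. Fourier Anal. Appl.} 22 (2016), 542--567.

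\bibitem{BS} A.~E.~Brouwer and A.~Schrijver. The blocking number of an affine space. \emph{J. Combin. Theory Ser. A} 24 (1978), 251--253.

\bibitem{DJLT} J.~de Dios Pont, P.~Jaming, L.~Liehr and M.~A.~Taylor. Prescribed holes in the time frequency plane and ptychographic phase retrieval. arXiv:2611.40713 (2026).

\bibitem{DS} D.~L.~Donoho and P.~B.~Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49 (1989), 906--931.

\bibitem{FK} L.~D.~Faddeev and R.~M.~Kashaev. Quantum dilogarithm. \emph{Modern Phys. Lett. A} 9 (1994), 427--434.

\bibitem{Jam} R.~E.~Jamison. Covering finite fields with cosets of subspaces. \emph{J. Combin. Theory Ser. A} 22 (1977), 253--266.

\bibitem{KPR} F.~Krahmer, G.~E.~Pfander and P.~Rashkov. Uncertainty in time--frequency representations on finite Abelian groups and applications. \emph{Appl. Comput. Harmon. Anal.} 25 (2008), 209--225.

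\bibitem{Liu} Y.-K.~Liu. Universal low-rank matrix recovery from Pauli measurements. \emph{Adv. Neural Inf. Process. Syst.} 24 (2011).

\bibitem{Nic} F.~Nicola. The uncertainty principle for the short-time Fourier transform on finite cyclic groups: cases of equality. arXiv:2204.14176 (2022).

\bibitem{Ruz} I.~Z.~Ruzsa. Many differences, few sums. \emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.} 51 (2008), 27--38.

\bibitem{Tao} T.~Tao. An uncertainty principle for cyclic groups of prime order. \emph{Math. Res. Lett.} 12 (2005), 121--127.

\bibitem{Ten} G.~Tenenbaum. \emph{Introduction to Analytic and Probabilistic Number Theory}. 3rd ed. American Mathematical Society, 2015.

\end{thebibliography}

\end{document}
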